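# How many jumps are needed to learn the absorption time of a growth-fragmentation model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the absorbing growth-fragmentation model of Azaïs and Genadot, observed during $n$ jumps. We find the minimax risk for the distribution of the index of the absorbing jump when the fragmentation density is arbitrary. The ratio $\lambda/r$ of the jump rate to the growth rate is assumed bounded, and constants depend only on this bound. Let $x$ be the starting point and $L=(\lambda/r)\log x$. Learning the distribution up to jump $m$ in total variation takes a number of observations of exact order $m+\min(L\sqrt m,m^2)$. The complete distribution has minimax risk of order $\min\{1,(1+L)^{1/3}/\sqrt n\}$ in $\ell^2$ and $\ell^\infty$, and no uniformly consistent estimator in $\ell^1$. The lower bounds hold for smooth densities and a known jump rate. One estimator, built on a ballot inequality for perpetuities, attains them all.

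## 1 Introduction

This paper concerns a process which grows exponentially at rate $r$ above the level $1$. At the times of a Poisson process of rate $\lambda$, it is multiplied by independent factors with density $G$ on $[0,1]$. The set $\Gamma=[0,1]$ is absorbing, and $t_m(x)$ denotes the probability that the process started from $x>1$ enters $\Gamma$ at its $m$-th jump. Kovacevic and Pflug (2011) proposed this model for poverty traps. Azaïs and Genadot (2015) estimated $t_m$ and the absorption probability $\sum_m t_m$ from $n$ jumps of one trajectory. They proved that plug-in estimators are consistent in $L^1(1,\infty)$ when $G$ is bounded and satisfies the contraction condition
$$\int_0^1G(u)\,u^{-1}du<1+r/\lambda. \tag{1}$$
Under (1), the $L^1$ norm of $t_m$ decays geometrically in $m$. We ask what can be learned about $(t_m)_{m\ge1}$ without (1), and how far into the future $n$ jumps allow one to see.

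The closest statistical work that we know comes from ruin theory. Frees (1986) proved the consistency of sample-reuse estimators of ruin probabilities over finite and infinite horizons. Hipp (1989) and Croux and Veraverbeke (1990) treated the infinite horizon, the latter through U-statistics. These are asymptotic results for a fixed claim law.

On the probabilistic side, the cycle lemma bounds by $1/m$ the probability that the first strict ladder epoch of a random walk equals $m$ (Dvoretzky and Motzkin, 1947; Takács, 1967; Feller, 1971, Section XII.6). Siegmund-Schultze and von Weizsäcker (2004) showed that any fixed random walk crosses a fixed level at step $m$ with probability $O(m^{-1/2})$. Norris, Peres and Zhai (2014) gave worst-case bounds on the point probabilities of hitting times of finite Markov chains. Buraczewski, Damek and Zienkiewicz (2015) obtained pointwise asymptotics for first passage times of perpetuities, for a fixed law under moment and regularity conditions. We know of no earlier minimax result for the distribution considered here.

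Our answer is expressed through
$$L=\frac\lambda r\log x,\qquad \theta_m=\min\Big\{1,\ \frac1m+\frac{L}{m^{3/2}}\Big\}. \tag{2}$$
Suppose that $\lambda/r$ is bounded. Then $\theta_m$ is, up to constants, the largest possible value of $t_m(x)$ (Corollary 3.2). Theorem 3.5 gives the minimax risks, jointly in $n$, $m$ and $x$, for one probability $t_m(x)$, for the first $m$ of them, and for the whole sequence.

The main lower bound uses rare large losses to place about $m\theta_m$ separate peaks in the distribution of the absorption time. The matching upper bound rests on a ballot inequality which holds conditionally on the observed losses, up to their cyclic order. The general tools are classical: rotations as in the cycle lemma, sample reuse, Rao–Blackwellization and Assouad's lemma.

Section 2 describes the model and the risks. Section 3 states the results, and Section 4 displays the three resulting regimes. Lemmas and proofs are in Appendices A and B. Appendix C shows what is gained by assuming (1).

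## 2 Problem formulation

### 2.1 The growth-fragmentation model

Between jumps, the process solves $y'=r(y-1)^+$. The waiting times $S_k$ are exponential with rate $\lambda$, the factors $Y_k$ have density $G$, and all these variables are independent. The rate $r$ is known. We choose the unit of time so that $r=1$; from now on, $\lambda$ stands for $\lambda/r$.

Let $\tau_x\in\{1,2,\dots,\infty\}$ be the index of the absorbing jump, so that $t_m(x)=\mathbb P(\tau_x=m)$. Put
$$T_k=\sum_{i\le k}S_i,\qquad \Pi_k=e^{T_k}Y_1\cdots Y_k,\qquad w_k=\frac{1-Y_k}{\Pi_k},\qquad R_k=\sum_{i\le k}w_i,$$
with $\Pi_0=1$ and $R_0=0$. Until absorption, the post-jump locations satisfy
$$Z_k-1=e^{S_k}Y_k(Z_{k-1}-1)-(1-Y_k).$$
Hence $Z_k-1=\Pi_k(x-1-R_k)$, which gives the usual representation of ruin by a perpetuity:
$$\{\tau_x=m\}=\{R_{m-1}<x-1\le R_m\}. \tag{3}$$
Since $\max(0,\Pi_k^{-1}-\Pi_{k-1}^{-1})\le w_k\le\Pi_k^{-1}$, we also have
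$$\max_{0\le j\le k}\Pi_j^{-1}\ \le\ 1+R_k\ \le\ (k+1)\max_{0\le j\le k}\Pi_j^{-1}. \tag{4}$$

### 2.2 Minimax framework

As in Azaïs and Genadot (2015), the data are $(S_k,Y_k)_{1\le k\le n}$, whether or not the observed trajectory has been absorbed. We fix $a>0$ and assume that $0<\lambda\le a$. Unless stated otherwise, the positive constants $c$, $C$ and those implicit in $\asymp$ depend only on $a$.

Fix $x>1$. Let $\nu$ be either the Dirac mass at $x$ or the uniform law on $(1,x)$. The first choice gives pointwise risks. The second gives the $L^1$ norm of Azaïs and Genadot, restricted to $(1,x)$ and normalized. We use only that $\nu$ is carried by $(1,x]$ and that $\nu([x/2,x])\ge1/2$.

For a seminorm $N$ on sequences, define
$$d_N(t,t')=\int N\big(t(z)-t'(z)\big)\,\nu(dz),\qquad \mathcal M_n(N)=\inf_{\widehat t}\ \sup_G\ \mathbb E\,d_N(\widehat t,t).$$
The supremum is over all densities on $[0,1]$. The infimum is over all estimators, which may use the value of $\lambda$. We consider the $\ell^q$ norms $\|\cdot\|_q$ and
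$$N_m(f)=|f_m|,\qquad N_{\le m}(f)=\sum_{k\le m}|f_k|.$$

## 3 Main results

### 3.1 A ballot inequality

In the first result the factors are arbitrary numbers, and only their starting position is random.

**Proposition 3.1.** *Let $m\ge1$ and $y\in(0,1)^m$. Let $(Y_1,\dots,Y_m)$ be a uniformly chosen cyclic rotation of $y$, independent of the waiting times. For every $\lambda>0$ and $x>1$,*
$$\mathbb P(\tau_x=m)\le108\Big(\frac{1+\lambda}{m}+\frac{\lambda\log x}{m^{3/2}}\Big).$$

Both terms are needed.

**Corollary 3.2.** *For $\lambda\le a$, $m\ge1$ and $x>1$, we have $\sup_G t_m(x)\asymp\theta_m$.*

**Remark 3.3.** Consider the Cramér–Lundberg model with unit premium rate, capital $u>0$ and i.i.d. claims $U_i>0$. Apply Proposition 3.1 with waiting times $KS_i$, factors $e^{-KU_i}$ and $x=e^{Ku}$, and let $K\to\infty$ using (4). It follows that ruin occurs at the $m$-th claim with probability at most $108(m^{-1}+\lambda u\,m^{-3/2})$, for every claim law.

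### 3.2 An unbiased estimator

For $s>0$ and $y\in(0,1)^m$, let $\psi_m(x;s,y)$ be the probability of $\{\tau_x=m\}$ in the following experiment:

- the waiting times are the first $m$ spacings of $2m-1$ independent uniform points in $[0,s]$;
- the factors are an independent uniform rotation of $y$.

This function involves neither $\lambda$ nor $G$.

If $2m\le n$, cut the data into $\lfloor n/(2m)\rfloor$ blocks of $2m$ consecutive jumps. In each block, evaluate $\psi_m(x;s,y)$ with $s$ the duration of the block and $y$ its first $m$ factors. Let $\widetilde t_m(x)$ be the average of these values. If $2m>n$, put $\widetilde t_m(x)=0$.

**Proposition 3.4.** *Let $\lambda\le a$ and $2m\le n$. For every $G$, the estimator $\widetilde t_m(x)$ is unbiased and*
$$\operatorname{Var}\widetilde t_m(x)\le C\,\frac{m\theta_m}{n}\,\big(t_m(x)+2^{-m}\big).$$

When $m\ge L^2$ we have $m\theta_m\le2$. Apart from the term $2^{-m}$, the bound is then $Ct_m(x)/n$. This is the order of the variance of an empirical frequency based on $n$ independent *trajectories*, although only $n$ *jumps* are observed.

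### 3.3 Distribution of the hitting time

**Theorem 3.5.** *Let $0<\lambda\le a$. Uniformly in $n,m\ge1$ and $x>1$, and for both choices of $\nu$:*

*(i)* $\displaystyle \mathcal M_n(N_m)\asymp\theta_m\min\Big\{1,\sqrt{\frac mn}\Big\}$;

*(ii)* $\displaystyle \mathcal M_n(N_{\le m})\asymp\min\Big\{1,\ m\sqrt{\frac{\theta_m}{n}}\Big\}\asymp\min\Big\{1,\sqrt{\frac{m+\min(L\sqrt m,\,m^2)}{n}}\Big\}$;

*(iii)* $\displaystyle \mathcal M_n(\|\cdot\|_q)\asymp\min\Big\{1,\frac{(1+L)^{1/3}}{\sqrt n}\Big\}$ *for $2\le q\le\infty$.*

*The lower bounds remain true if $G$ is restricted to $C^\infty$ densities with compact support in $(0,1)$. The estimator $\widetilde t$ attains all the upper bounds.*

For a fixed starting point, we obtain the remaining $\ell^q$ norms too.

**Corollary 3.6.** *For $\lambda\le a$ and $1\le q\le2$, we have $\mathcal M_n(\|\cdot\|_q)\asymp n^{-(1-1/q)}$, with constants depending on $a$ and $x$. In particular, no estimator is consistent in $\ell^1$ uniformly in $G$.*

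## 4 Illustration: three regimes

The table gives orders of magnitude. The last column is the number of jumps needed to estimate $(t_1,\dots,t_m)$ with a small $\ell^1$ error $\varepsilon$.

| Starting point | $\sup_G t_m(x)$ | Risk for $t_m(x)$ when $n\ge m$ | Sample size |
|---|---|---|---|
| $L\le m^{1/2}$ | $1/m$ | $1/\sqrt{mn}$ | $m/\varepsilon^2$ |
| $m^{1/2}\le L\le m^{3/2}$ | $L/m^{3/2}$ | $L/(m\sqrt n)$ | $L\sqrt m/\varepsilon^2$ |
| $L\ge m^{3/2}$ | $1$ | $\sqrt{m/n}$ | $m^2/\varepsilon^2$ |

For comparison, one may turn each block of $m$ jumps into one trajectory and form the histogram of the absorption times. The usual bound for a histogram with $m$ cells then asks for $m^2/\varepsilon^2$ jumps. This cannot be improved in the third regime, whereas a factor $m$ can be saved in the first.

The same blocks estimate the total mass $t_1+\dots+t_m$ from $m/\varepsilon^2$ jumps, for every $x$. The distribution is therefore strictly harder to learn than its mass when $m\to\infty$ and $L/\sqrt m\to\infty$.

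These are worst-case statements. The densities in our lower bounds depend on $(n,m,x,\lambda)$, and their sup norms are not uniformly bounded. We do not determine the rates under a prescribed bound on $G$.

## Appendix A. Technical lemmas

For $m\ge2$, put $\zeta=\log(R_m/R_{m-1})$ and $D=-\log\Pi_m$. Call the sequence $(S_i,Y_i)_{i\le m}$ *early* if $R_{\lfloor m/2\rfloor}>R_m/2$. For $1\le j\le m$, a superscript $(j)$ refers to the rotated sequence starting at index $j+1$ modulo $m$. The number $D$ is invariant under rotation.

**Lemma A.1.** *Let $m\ge2$ and fix $(S_i,Y_i)\in[0,\infty)\times(0,1)$ for $i\le m$. Then:*

*(i) $\sum_j\zeta^{(j)}\ge D$;*

*(ii) for $h\ge1$ and $b>0$,*
$$\sum_{j:\ R^{(j)}_{m-1}\le b}\min(h,\zeta^{(j)})\le4\max\{h,\log(1+b)\};$$

*(iii) the sum of $\zeta^{(j)}$ over the early rotations is at most $8$.*

*Proof.* Extend the sequence periodically and write $\Pi=\Pi_m$, so that $w_{k+m}=w_k/\Pi$. Let $B_j=w_{j+1}+\dots+w_{j+m}$. Since $R_k^{(j)}=\Pi_j(w_{j+1}+\dots+w_{j+k})$, we have
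$$v_j:=1-e^{-\zeta^{(j)}}=w_{j+m}/B_j.$$
Moreover $B_j-B_{j-1}=(1-\Pi)w_{j+m}$ and $B_0=\Pi B_m$. Multiplying the ratios $B_{j-1}/B_j$ gives
$$\prod_{j=1}^m\Big(\Pi+(1-\Pi)e^{-\zeta^{(j)}}\Big)=\Pi. \tag{5}$$
This identity holds for all real values of the $S_i$.

(i) The $j$-th factor in (5) is at least $e^{-\zeta^{(j)}}$.

(ii) We first prove that
$$\sum_{j=1}^m\min(h,\zeta^{(j)})\le2\max(h,D)\qquad\text{for }h\ge1. \tag{6}$$
Subtracting the same positive number from every $S_i$ increases $D$ and every $\zeta^{(j)}$. If $D<h$, we do this until $D=h$. We may thus assume $D\ge h$.

The function $\varphi(u)=-\log(\Pi+(1-\Pi)e^{-u})$ is concave and increasing, with $\varphi(0)=0$. As $\Pi\le e^{-h}$ and $h\ge1$,
$$\varphi(h)\ge h-\log(2-e^{-h})\ge h/2.$$
Hence $\varphi(u)\ge\min(h,u)/2$. By (5), $\sum_j\varphi(\zeta^{(j)})=D$, and (6) follows.

Now let $M=\max\{h,\log(1+b)\}$. If $D\le2M$, then (6) gives the claim. Suppose $D>2M$. For each $j$ with $R^{(j)}_{m-1}\le b$, (4) gives
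$$e^D\le1+R_m^{(j)}\le(1+b)e^{\zeta^{(j)}},$$
so $\zeta^{(j)}\ge D/2$. By (6) with $D/2$ in place of $h$, there are at most four such indices. Their contribution is at most $4h$.

(iii) An early rotation has $v_j<1/2$, and therefore $\zeta^{(j)}\le2v_j$. It suffices to bound the sum of these $v_j$ by $4$.

If $\Pi\ge1$, then $B_j$ is nonincreasing and $\sum_jv_j\le\sum_jw_{j+m}/B_m=1$.

If $\Pi<1$, then $B_j$ is increasing. Split $\{1,\dots,m\}$ into two intervals of at most $\lceil m/2\rceil$ integers. Consider one that contains an early index, and let $j_0$ be its first element and $j_1$ its last early element. The first $\lfloor m/2\rfloor$ terms of $B_{j_1}$ all occur in $B_{j_0}$, so $B_{j_1}<2B_{j_0}$. Thus
$$\sum_{j=j_0}^{j_1}v_j\le\frac1{B_{j_0}}\sum_{j=j_0}^{j_1}w_{j+m}\le\frac{B_{j_1}}{B_{j_0}}<2.$$
Adding the two intervals completes the proof. $\square$

The lower bounds are simplest for discrete laws on $[0,1]$, where a factor $0$ causes immediate absorption. The next lemma converts them into smooth densities. We write $\operatorname{Ham}$ for the Hamming distance.

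**Lemma A.2.** *Let $N$ be $N_m$ or $N_{\le m}$. Let $G_\sigma$, $\sigma\in\{-1,1\}^J$, be laws on $[0,1]$, with hitting-time distributions $t^\sigma$. Suppose that, for some $\kappa>0$,*
$$d_N(t^\sigma,t^{\sigma'})\ge\kappa\operatorname{Ham}(\sigma,\sigma')\quad\text{for all }\sigma,\sigma'.$$
*Suppose also that each pair at Hamming distance one satisfies $n\chi^2(G_\sigma,G_{\sigma'})\le1/2$ in at least one order. Then $\mathcal M_n(N)\ge J\kappa/16$, even over $C^\infty$ densities with compact support in $(0,1)$.*

*Proof.* By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, neighbouring laws of the data are at total variation distance at most $1/2$.

Replace each $Y_i$ by $(1-u)Y_i+uW_i$, where $0<u<1$ and the $W_i$ are independent with a fixed $C^\infty$ density compactly supported in $(0,1)$. The new laws have densities of the required kind, and the total variation distances do not increase.

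As a function of the factors, $R_k$ is continuous from $[0,1]^k$ to $[0,\infty]$. It has no atom in $(0,\infty)$, being $e^{-S_1}$ times a variable independent of $S_1$. So each $t_k(z)$ converges to its original value as $u\to0$. By dominated convergence, the separation holds with $\kappa/2$ for all small $u$.

Given $\widehat t$, choose $\widehat\sigma$ minimizing $d_N(\widehat t,t^{\widehat\sigma})$ in the smoothed family. Then $d_N(\widehat t,t^\sigma)\ge(\kappa/4)\operatorname{Ham}(\widehat\sigma,\sigma)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that $\max_\sigma\mathbb E_\sigma\operatorname{Ham}(\widehat\sigma,\sigma)\ge J/4$ when neighbouring laws are at total variation distance at most $1/2$. $\square$

Put $H=30\sqrt m/\lambda+\sqrt m+1$, so that $\lambda H\asymp\sqrt m$. Let $\Omega$ be the event that
$$\Big|\sum_{i\in I}(S_i-1/\lambda)\Big|\le30\sqrt m/\lambda$$
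for every cyclic interval $I$ of $\{1,\dots,m\}$. This event is invariant under rotation.

**Lemma A.3.** *We have $\mathbb P(\Omega)\ge0.99$. Suppose that $Y_i=e^{-1/\lambda-\eta_i}$ with $\eta_i\ge0$, and let $M_k=\eta_1+\dots+\eta_k$. On $\Omega$, for $k\le m$ and $z\in[x/2,x]$ with $z>1$,*
$$M_k\ge\log x+H\ \Rightarrow\ \tau_z\le k,\qquad M_k\le\log x-H\ \Rightarrow\ \tau_z>k.$$

*Proof.* By Kolmogorov's inequality, $\max_{k\le m}|T_k-k/\lambda|\le10\sqrt m/\lambda$ with probability at least $0.99$. A sum over a cyclic interval is a signed sum of at most three of these centred partial sums.

On $\Omega$, (4) gives $|\log(1+R_k)-M_k|\le30\sqrt m/\lambda+\log(m+1)\le H-1$. We conclude by (3), since $\log x-1<\log z\le\log x$. $\square$

**Lemma A.4.** *If $m\ge2$ and $\log x\ge4H$, there is $y\in(0,1)$ such that the law $\delta_y$ satisfies $\int t_m\,d\nu\ge c\min(1,L/m^{3/2})$.*

*Proof.* Take all factors equal to $e^{-\xi}$, where $\xi=1/\lambda+\eta$. We average over $\eta$ in
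$$I=[\eta_0,\ \eta_0+3H/m],\qquad \eta_0=(\log x-H)/m.$$
Here $w_k=(e^\xi-1)e^{(k-1)\xi-T_k}$. Hence $\zeta=\zeta(\eta)$ is increasing, and $0<\partial_\eta\log w_k\le m+\lambda$ for $k\le m$.

Fix $z\in[x/2,x]$ and work on $\Omega$. By Lemma A.3, there is $\eta_1\in[\eta_0,\eta_0+2H/m]$ with $R_m(\eta_1)=z-1$. By the derivative bound, $\tau_z=m$ whenever $\eta_1\le\eta<\eta_1+\zeta(\eta_0)/(m+\lambda)$. Writing $|\cdot|$ for Lebesgue measure, we obtain
$$\big|\{\eta\in I:\tau_z=m\}\big|\ge\frac{\min\{H,\zeta(\eta_0)\}}{m+\lambda}. \tag{7}$$

At $\eta_0$, every rotation satisfies
$$\zeta\le\log(1+w_m/w_{m-1})\le1+\xi\le H+\frac{\log x}{m}.$$
On $\Omega$ we also have $D\ge\log x-2H\ge\frac12\log x$. Lemma A.1(i) then gives
$$\sum_j\min(H,\zeta^{(j)})\ge\frac{H}{H+(\log x)/m}\cdot\frac{\log x}2\ge\frac14\min(\log x,mH).$$
By rotation invariance,
$$\mathbb E\big[\min\{H,\zeta(\eta_0)\};\Omega\big]\ge\frac{0.99}{4m}\min(\log x,mH).$$
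Take expectations in (7), integrate over $z$ and divide by $|I|$. The average over $I$ of $\int t_m\,d\nu$ is at least $c\min\{1,(\log x)/(mH)\}$. Some $\eta\in I$ attains this bound, and $(\log x)/(mH)\asymp L/m^{3/2}$. $\square$

## Appendix B. Proofs of the main results

Let $\gamma_{k,\mu}$ be the Gamma density with shape $k$ and rate $\mu$. It is unimodal, with maximum $\mu\beta_{k-1}$ at $(k-1)/\mu$. Here $\beta_0=1$ and, by Stirling's bounds,
$$\frac1{e\sqrt k}\le\beta_k:=\frac{e^{-k}k^k}{k!}\le\frac1{\sqrt{2\pi k}}\qquad(k\ge1). \tag{8}$$

### B.1 Proof of Proposition 3.1

We may assume $m\ge2$. The law of $(S_i,Y_i)_{i\le m}$ is invariant under rotation. For early sequences we integrate out the first waiting time. For the others we integrate out the total duration.

*Early sequences.* Each $R_k$ is $e^{-S_1}$ times a quantity not involving $S_1$. Thus neither $\zeta$ nor earliness depends on $S_1$. Given the other variables, (3) confines $S_1$ to an interval of length $\zeta$. By Lemma A.1(iii),
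$$\mathbb P(\tau_x=m,\ \text{early})\le\lambda\,\mathbb E[\zeta;\text{early}]\le8\lambda/m. \tag{9}$$

*Other sequences.* Let $U_i=S_i/T_m$ and $V_k=T_k/T_m$. The vector $U$ is exchangeable, and $(U,Y)$ is independent of $T_m$. Put $k_1=\lfloor m/2\rfloor+1$. The variable $V_{k_1}$ has a Beta law, or equals $1$ if $m=2$. Its mean is at least $1/2$ and its variance is at most $1/(4m)$. By Chebyshev's inequality,
$$\mathbb P(V_{k_1}<1/4)\le4/m. \tag{10}$$

Fix $(U,Y)$, and write $R_k(s)$ and $\zeta(s)$ for the quantities computed with waiting times $sU$, $s\ge0$. Each $w_k(s)$ is proportional to $e^{-sV_k}$. Therefore:

- $\log R_m(s)$ is convex;
- $\zeta(s)$ is nonincreasing;
- the derivative of $\log R_{m-1}(s)$ lies in $[-1,0]$.

If $V_{k_1}\ge1/4$, let $A$ be the set of $s$ for which $\tau_x=m$ and the sequence is not early. Otherwise let $A$ be empty. For $s\in A$,
$$-\frac{d}{ds}\log R_m(s)=\frac{\sum_kV_kw_k(s)}{R_m(s)}\ge\frac14\cdot\frac12=\frac18.$$

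Let $h=\sqrt m\max(1,1/\lambda)$, and partition $[0,\infty)$ into intervals $I=[s_0,s_0+h)$. Suppose that $s_1<s_2$ belong to $A\cap I$. Then $R_m(s_2)\ge x-1>R_{m-1}(s_1)$, and convexity yields
$$\frac{s_2-s_1}{8}\le\log\frac{R_m(s_1)}{R_m(s_2)}\le\zeta(s_1)\le\zeta(s_0).$$
Also, if $A\cap I$ is nonempty, then $R_{m-1}(s_0)\le e^h(x-1)$. Consequently
$$|A\cap I|\le8\min\{h,\zeta(s_0)\}\,\mathbf 1\{R_{m-1}(s_0)\le e^h(x-1)\}.$$
The law of $(s_0U,Y)$ is invariant under rotation, so Lemma A.1(ii) gives
$$\mathbb E|A\cap I|\le32(h+\log x)/m.$$

Let $\gamma=\gamma_{m,\lambda}$ be the density of $T_m$. On each $I$, its supremum is at most its average plus its oscillation. By unimodality and (8),
$$\sum_I\sup_I\gamma\le\frac1h+2\sup\gamma\le\frac{3\lambda}{\sqrt m}.$$
It follows that
$$\mathbb P(T_m\in A)\le96\Big(\frac{\max(1,\lambda)}m+\frac{\lambda\log x}{m^{3/2}}\Big).$$
Adding (9) and (10) proves the proposition. $\square$

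### B.2 Proof of Corollary 3.2

A uniform rotation does not change the law of an i.i.d. vector, so Proposition 3.1 gives $t_m(x)\le C\theta_m$.

For the law $(1-\alpha)\delta_1+\alpha\delta_0$ with $\alpha=1/(4m)$, we have $t_m(x)=\alpha(1-\alpha)^{m-1}\ge3/(16m)$. This suffices if $m=1$ or $\log x<4H$, because $\theta_m\le C/m$ in these cases. Otherwise use Lemma A.4 with $\nu=\delta_x$. The smoothing in the proof of Lemma A.2 turns both examples into densities. $\square$

### B.3 Proof of Proposition 3.4

Given $T_{2m}=s$, exponential waiting times of any rate are distributed as uniform spacings of $[0,s]$. Hence $\psi=\psi_m(x;T_{2m},(Y_1,\dots,Y_m))$ has mean $t_m(x)$.

We compare spacings with independent exponentials, as in Diaconis and Freedman (1987). Put $\mu=(2m-1)/s$. The law of the first $m$ spacings has density
$$\gamma_{m,\mu}(s-T_m)/\gamma_{2m,\mu}(s)$$
with respect to the law of $m$ independent exponentials of rate $\mu$. By (8), this density is at most $\beta_{m-1}/\beta_{2m-1}\le e$.

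Apply Proposition 3.1 with rate $\mu$, and use $\psi\le1$ and $\lambda\le a$. We obtain
$$\psi\le C(1+Q)\,\theta_m,\qquad Q=\frac{2m-1}{\lambda T_{2m}}.$$
Therefore
$$\mathbb E\psi^2\le C\theta_m\big(5t_m(x)+\mathbb E[Q;Q>4]\big).$$
The form of the Gamma density and Chernoff's bound give
$$\mathbb E[Q;Q>4]=\mathbb P\Big(T_{2m-1}<\frac{2m-1}{4\lambda}\Big)\le\Big(\frac{e^{3/4}}4\Big)^{2m-1}\le2^{1-m}.$$
There are at least $n/(4m)$ independent blocks, and the variance bound follows. $\square$

### B.4 Proof of Theorem 3.5: lower bounds

*Step 1: geometric absorption times.* For $y\in(0,1]$, let $G_\alpha=(1-\alpha)\delta_y+\alpha\delta_0$. Put
$$\varepsilon=\tfrac12\min\{1,\sqrt{m/n}\},\qquad\alpha'=(1+\varepsilon)\alpha.$$
If $\alpha\le\min(1/4,1/m)$, then
$$n\chi^2(G_{\alpha'},G_\alpha)=\frac{n\varepsilon^2\alpha}{1-\alpha}\le\frac13. \tag{11}$$

Take $y=1$ and $\alpha=1/(4m)$. Then $t_k(z)=\alpha(1-\alpha)^{k-1}$ for every $z$. For $k\le m$, the derivative in $\alpha$ is $(1-\alpha)^{k-2}(1-k\alpha)$, which is at least $1/4$ on $[0,1/(2m)]$. So each of $t_1,\dots,t_m$ changes by at least $\varepsilon/(16m)$ between $\alpha$ and $\alpha'$. Lemma A.2 with $J=1$ gives
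$$\mathcal M_n(N_m)\ge c\varepsilon/m,\qquad\mathcal M_n(N_{\le m})\ge c\varepsilon. \tag{12}$$

*Step 2: one peak, and part (i).* If $m\le3$ or $\log x<4H$, then $\theta_m\le C/m$ and (12) suffices. Otherwise take $y$ from Lemma A.4, and let $\mathbb P^0$ and $t^0$ refer to $\delta_y$. Under $G_\alpha$,
$$t_m(z)=(1-\alpha)^m\,t_m^0(z)+\alpha(1-\alpha)^{m-1}\,\mathbb P^0(\tau_z\ge m).$$
For $\alpha\in[1/m,2/m]$, the second term is nonincreasing, and the first has derivative at most $-cm\,t_m^0(z)$.

With $\alpha=1/m$, the distributions produced by $G_\alpha$ and $G_{\alpha'}$ are thus at $d_{N_m}$-distance at least $c\varepsilon\min(1,L/m^{3/2})$. Lemma A.2, (11) and (12) prove (i).

*Step 3: many peaks, and part (ii).* Set
$$\eta=\frac{\log x}{m},\qquad g=\Big\lceil\frac H\eta\Big\rceil,\qquad J=\Big\lfloor\frac m{16g}\Big\rfloor.$$
We have $J+1\ge\frac1{32}\min\{m,(\log x)/H\}$, so $m\theta_m\le C(J+1)$. If $J=0$, then (12) suffices. Assume $J\ge1$, and now put
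$$y_i=e^{-1/\lambda-\eta(1+2ig)}\quad(0\le i\le2J),\qquad\alpha=\frac1{20m},\qquad\varepsilon=\frac12\min\Big\{1,\sqrt{\frac{mJ}n}\Big\}.$$
For $\sigma\in\{-1,1\}^J$, define
$$G_\sigma=(1-\alpha)\delta_{y_0}+\frac{\alpha}{2J}\sum_{j=1}^J\Big[(1+\varepsilon\sigma_j)\delta_{y_{2j-1}}+(1-\varepsilon\sigma_j)\delta_{y_{2j}}\Big].$$
Neighbours satisfy $n\chi^2\le8n\alpha\varepsilon^2/J\le1/10$. For arbitrary $\sigma,\sigma'$,
$$\Delta:=\sum_i\big|G_\sigma(\{y_i\})-G_{\sigma'}(\{y_i\})\big|=\frac{2\alpha\varepsilon}{J}\operatorname{Ham}(\sigma,\sigma').$$

For $1\le i\le2J$, let $F_i$ be the event on which:

- $\Omega$ occurs;
- exactly one of $Y_1,\dots,Y_m$ differs from $y_0$;
- this factor equals $y_i$, and its index is at most $\lceil3m/4\rceil$.

On $F_i$, in the notation of Lemma A.3, $M_k\le\eta(k+2ig)$, with equality for $k\ge\lceil3m/4\rceil$. Fix $z\in[x/2,x]$ with $z>1$. Since $\eta g\ge H$ and $4Jg\le m/4$, Lemma A.3 shows that on $F_i$,
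$$\tau_z\in I_i:=\big(m-(2i+1)g,\ m-(2i-1)g\big].$$
The intervals $I_i$ are disjoint subsets of $(0,m]$.

It remains to check that the other outcomes cannot cancel these peaks. Let $\mu$ be the difference between the laws of $(S_k,Y_k)_{k\le m}$ under $G_\sigma$ and $G_{\sigma'}$. The total mass of $|\mu|$ is at most $m\Delta$. On the other hand,
$$\sum_i|\mu(F_i)|=\mathbb P(\Omega)\,\lceil3m/4\rceil\,(1-\alpha)^{m-1}\Delta\ge0.99\cdot\frac34\cdot\frac{19}{20}\,m\Delta\ge\frac23\,m\Delta.$$
So the complement of $\bigcup_iF_i$ has $|\mu|$-mass at most $m\Delta/3$. Consequently
$$\sum_{k\le m}|t_k^\sigma(z)-t_k^{\sigma'}(z)|\ge\sum_i|\mu(\tau_z\in I_i)|\ge\frac{m\Delta}{3}=\frac{\varepsilon}{30J}\operatorname{Ham}(\sigma,\sigma').$$
Lemma A.2 applies with $\kappa=\varepsilon/(60J)$ and gives $\mathcal M_n(N_{\le m})\ge c\varepsilon$. Since $mJ\ge cm^2\theta_m$, this proves (ii).

*Step 4: part (iii).* Take $m=\min\{n,\max(1,\lfloor L^{2/3}\rfloor)\}$. Then $\theta_m=1$. Since $\|\cdot\|_q\ge N_m$, part (i) gives the lower bound $c\sqrt{m/n}$, which has the required order. $\square$

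### B.5 Proof of Theorem 3.5: upper bounds

The bounds are nondecreasing in $x$, so it suffices to treat $\nu=\delta_x$. We omit $x$ from the notation. Since $\widetilde t_k\ge0$ and $\mathbb E\widetilde t_k\le t_k$, we always have
$$\mathbb E\|\widetilde t-t\|_1\le2. \tag{13}$$

(i) If $2m>n$, the error is $t_m\le C\theta_m$. Otherwise apply Proposition 3.4 with $t_m+2^{-m}\le C\theta_m$.

(ii) If $2m>n$, use (13). Otherwise Proposition 3.4 and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_{k\le m}|\widetilde t_k-t_k|\le C\Big(\frac1n\sum_{k\le m}k\theta_k\Big)^{1/2}\Big(\sum_{k\le m}(t_k+2^{-k})\Big)^{1/2}.$$
The last sum is at most $2$, and
$$\sum_{k\le m}k\theta_k\le\min(m^2,\ m+2L\sqrt m)\le2m^2\theta_m.$$

(iii) For every $k$, we have $k\theta_k\le\min(k,1+L/\sqrt k)\le1+L^{2/3}$. Proposition 3.4 and Corollary 3.2 give
$$\mathbb E\|\widetilde t-t\|_2^2\le C\sum_{k\le n/2}\frac{k\theta_k}{n}(t_k+2^{-k})+C\sum_{k>n/2}\theta_kt_k\le C\,\frac{1+L^{2/3}}n.$$
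We conclude with (13) and $\|\cdot\|_q\le\|\cdot\|_2\le\|\cdot\|_1$. $\square$

### B.6 Proof of Corollary 3.6

Theorem 3.5(ii) gives $\mathcal M_n(N_{\le n})\ge c$. The lower bound follows from $N_{\le n}\le n^{1-1/q}\|\cdot\|_q$.

For the upper bound, let $C$ depend on $x$ as well, so that $k\theta_k\le C$. At every point of $(1,x]$, Proposition 3.4, Corollary 3.2 and Hölder's inequality yield
$$\mathbb E\|\widetilde t-t\|_q^q\le C\sum_{k\le n/2}\Big(\frac{t_k+2^{-k}}n\Big)^{q/2}+C\sum_{k>n/2}k^{1-q}\,t_k\le Cn^{1-q}.$$
Jensen's inequality completes the proof. $\square$

## Appendix C. Discussion of the contraction condition

Condition (1) removes the growth of the risks with $x$. It does not remove the limit on the horizon: uniform consistency in $G$ and $x$ for the loss $N_{\le m}$ still requires $m=o(n)$.

**Proposition C.1.** *Let $\lambda\le a$, and restrict $G$ to densities satisfying (1). For every $x>1$, the risks of $\widetilde t$ for $N_m$, $N_{\le m}$ and $\|\cdot\|_q$ with $q\ge2$ are respectively at most*
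$$\frac Cm\min\Big\{1,\sqrt{\frac mn}\Big\},\qquad C\min\Big\{1,\sqrt{\frac mn}\Big\},\qquad\frac C{\sqrt n}.$$
*For each $n,m,\lambda$, there is $x_0>1$ such that the minimax risks over this class have these orders for all $x\in(1,x_0]$.*

*Proof.* Under (1), $\rho=\frac{\lambda}{\lambda+1}\mathbb E[1/Y_1]<1$ and $\mathbb Ew_k\le\rho^k$. Markov's inequality gives $t_k(x)\le k/(x-1)$.

If $L\le\sqrt k$, then $k\theta_k\le2$. If $L>\sqrt k$, then $x\ge e^{\sqrt k/a}$, so $t_k(x)\le Ck^{-3}$. In both cases, Corollary 3.2 and Proposition 3.4 give
$$t_k(x)\le\frac Ck,\qquad\text{and}\qquad\operatorname{Var}\widetilde t_k(x)\le\frac Cn\big(t_k(x)+k^{-2}\big)\ \text{ if }2k\le n.$$
The computations of Section B.5 now apply with $1/k$ in place of $\theta_k$ and $k^{-2}$ in place of $2^{-k}$.

For the lower bounds, repeat Step 1 of Section B.4 with the atom at $0$ moved to $y_*=2a/(2a+1)$. As $z\downarrow1$, $\tau_z$ converges almost surely to the first index whose factor equals $y_*$. For $x$ close enough to $1$, the separations in Step 1 therefore hold up to a factor $2$.

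Since $1/y_*<1+1/\lambda$, the smoothed laws of Lemma A.2 satisfy (1) for small $u$. Thus (12) holds within this class, which gives the first two lower bounds. Taking $m=1$ gives the third. $\square$
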